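\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\tinj}{t_{\mathrm{inj}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}

\title{On Maximum Likelihood in Exchangeable Network Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We develop a likelihood theory for a single network under the unrestricted
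graphon model. For every graph $G$ on $n$ nodes, every graphon that maximizes
the probability of $G$ is within edit distance $n^{-1/3+o(1)}$ of $G$ and
reproduces its subgraph densities up to $n^{-2/3+o(1)}$. This determines the
approximate structure of the extremal graphs in the inducibility problem for all
large graphs. It also shows that the maximum likelihood estimator is consistent
whatever the true graphon, and that Wilks' theorem holds for subgraph densities
whenever their asymptotic covariance is nonsingular. Under a mild randomness
condition, the same inferences are valid in the larger model of finitely
exchangeable dissociated distributions.
\end{abstract}

\section{Introduction}

For independent and identically distributed observations, likelihood inference
does not need a parametric model. The unrestricted maximum likelihood estimator
(MLE) is the empirical distribution \citep{kw56}, and the unrestricted likelihood
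ratio for a mean has a chi-squared limit \citep{owen88}. For networks, the
corresponding assumption is that the graph is exchangeable and dissociated: its
distribution does not depend on the labels of the nodes, and disjoint sets of
nodes induce independent subgraphs. Imposed on an infinite graph, this assumption
gives the graphon model. Imposed only on the $n$ observed nodes, it gives the
larger dissociated model of \citet{lrs18,lrs19}.

It is far from clear that the likelihood is of any use in these models. There is
one observation, and the number of parameters is exponential in $n^2$. The
graphon likelihood is an $n$-fold integral that does not factorize. Maximizing it
is the inducibility problem of extremal graph theory, which has been solved only
for special classes of graphs. In the dissociated model, \citet{lrs19} computed
all the MLEs for $n=4$. They found that these always lie on the boundary of the
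model, are sometimes not unique, and extend to larger networks only in trivial
cases.

In this article we show that likelihood inference nevertheless works for large
networks. There are three results: (1) a finite deFinetti theorem in which the
approximating distribution is the MLE, valid for \emph{every} observed graph and
every exact or approximate maximizer of the graphon likelihood
(Theorem~\ref{thm:main}); (2) consistency, asymptotic normality and Wilks'
theorem in the model of all graphons, with no smoothness or identifiability
assumption (Theorem~\ref{thm:wilks}); (3) the asymptotic equivalence of
likelihood inference in the dissociated and graphon models, for observed graphs
that satisfy a rigidity condition (Theorem~\ref{thm:diss}).

\medskip
\noindent{\bf Related Work.} Asymptotic theory for the likelihood with the latent
variables integrated out is available for stochastic block models with a fixed
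number of blocks \citep{cdp12,bccz13}. Nonparametric procedures such as that of
\citet{ow14} instead fit a block model with a limited number of blocks, optimize
over the assignment of the nodes, and assume smoothness. Inference on subgraph
densities is usually based on moments \citep{bcl11}, on resampling nodes
\citep{gs22}, or on an empirical likelihood formed from jackknife pseudo-values
\citep{mo21}. The likelihood studied here is the actual probability of the
observed network.

Inducibility was introduced by \citet{pg75}. The structure of the extremal graphs
is known for complete bipartite and various complete multipartite graphs
\citep{bs94,lpss23}, for large balanced blow-ups of a fixed graph
\citep{hhn14,cl26}, for almost all graphs \citep{yuster19,fhl} and for random
Cayley graphs with a few nodes deleted \citep{fsw21}, among other cases. The
results we know that cover all graphs, such as those of \citet{ueltzen24},
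concern the value of the maximum and not the maximizers.

Our proofs use two existing ideas. The first is that a maximum likelihood mixing
distribution cannot be improved by reweighting \citep{lindsay83}. The second is
that conditioning on a few coordinates of a random vector makes the others nearly
pairwise independent. This is known as pinning or correlation rounding
\citep{montanari08,rt12}, and it underlies the information-theoretic proof of the
finite deFinetti theorem by \citet{gk21}. The new step, Lemma~\ref{lem:stable},
is that for a likelihood maximizer such conditioning hardly changes the
distribution of a latent position.

Section~\ref{sec:models} introduces the two models. Section~\ref{sec:entropy}
studies the conditional distribution of the latent positions given the network.
Section~\ref{sec:main} contains the results for the graphon model, and
Section~\ref{sec:diss} those for the dissociated model.

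\medskip
\noindent{\bf Notation.} Let $\cL_n$ be the set of simple graphs on
$[n]=\{1,\dots,n\}$. For $G\in\cL_n$, $(G_{uv})$ is its adjacency matrix, $[G]$
its isomorphism class, $G[S]$ the subgraph induced by $S$, and $G-R$ the graph
left after deleting the nodes in $R$. We write $G[m]$ for the subgraph induced by
$[m]$. The fraction of injective maps from the nodes of $F$ to those of $G$ that
send edges to edges is $\tinj(F,G)$. The set of exchangeable distributions on
$\cL_n$ is $\cE_n$, and $p_{[G]}\in\cE_n$ is the uniform distribution on $[G]$.
If $H$ has distribution $p\in\cE_n$, then $p^m$ is the distribution of $H[m]$ and
$z_p(F)=\PP(F\subseteq H)$ are the M\"obius parameters of $p$.

Relative entropy is denoted by $\KL(P\,\|\,Q)$ and mutual information by $I$. A
density is always a probability density, and $\KL(f)=\int f\log f$. We write
$Z_{[r]}=(Z_1,\dots,Z_r)$. The letters $c$ and $C$ denote positive absolute
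constants and $C_F$ a constant depending only on $F$. Their values may change
from line to line.

\section{Likelihoods on graphs: graphons and dissociation}\label{sec:models}

A {\bf graphon} is a symmetric measurable function $W\colon\Omega^2\to[0,1]$ on a
standard probability space $\Omega$, which can always be taken to be $[0,1]$ with
Lebesgue measure. It generates a random graph by giving the nodes independent
latent positions $U_1,U_2,\dots$ in $\Omega$ and then joining each pair $i,j$
independently with probability $W(U_i,U_j)$. The resulting distribution on
$\cL_n$ is
\begin{equation}\label{eq:lik}
p_W(G)=\int\prod_{u<v}\bigl(1-|W(x_u,x_v)-G_{uv}|\bigr)\,dx,
\end{equation}
and its M\"obius parameters are $t(F,W)=\int\prod_{ij\in E(F)}W(x_i,x_j)\,dx$. We
say that graphs $G_n$ converge to $W$ if $\tinj(F,G_n)\to t(F,W)$ for all $F$.

We use the following facts from \citet{lov12}. The space of graphons is compact
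in the cut distance $\delta_\square$, and convergence in this distance is
equivalent to convergence of all the $t(F,\cdot)$. The subgraphs induced on $[n]$
by the infinite random graph generated by $W$ converge to $W$ almost surely.

\begin{definition}
The {\bf graphon model} $\cW_n$ is the set of all distributions $p_W$ on $\cL_n$.
The {\bf dissociated model} $\cD_n$ is the set of all $p\in\cE_n$ under which
$H[S]$ and $H[S']$ are independent for all disjoint $S,S'\subseteq[n]$.
\end{definition}

Both models are compact, so MLEs exist. We have $\cW_n\subseteq\cD_n$, and the
inclusion is strict already for $n=4$. The convex hull of $\cW_n$ is the set of
marginals of infinite exchangeable graphs. See \citet[Sections 4 and 5]{lrs19}.

\begin{definition}
Given $G\in\cL_n$, the {\bf deficit} of a graphon $W$ is
\[
L(W)=\log\frac{\max_{W'}p_{W'}(G)}{p_W(G)}.
\]
A {\bf graphon MLE} is a graphon with deficit zero.
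\end{definition}

The {\bf empirical graphon} $W_G$ is the adjacency matrix of $G$, regarded as a
graphon on $[n]$ with the uniform measure. It generates $G$ whenever $U_i=i$ for
all $i$, and a graph isomorphic to $G$ whenever the $U_i$ are distinct. Hence a
graphon $W$ with deficit $L$ satisfies
\begin{equation}\label{eq:floor}
p_W(G)\ge e^{-L}n^{-n},\qquad p_W([G])\ge e^{-L}\,n!/n^n\ge e^{-n-L}.
\end{equation}
In general $W_G$ is not an MLE.

\subsubsection*{Reweighting and the edit distance}

For a density $f$ on $\Omega$, the {\bf reweighted graphon} $W^f$ is the same
function $W$, with latent positions drawn from $f$. The {\bf edit distance}
between two graphons is
\[
\delta_1(W,W')=\inf_\gamma\iint|W(x,y)-W'(x',y')|\,\gamma(dx,dx')\,\gamma(dy,dy'),
\]
where $\gamma$ ranges over the couplings of their probability spaces. It is a
pseudometric and dominates $\delta_\square$ \citep{janson13}. Changing one edge at
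a time gives the first of the bounds
\begin{equation}\label{eq:edit}
|t(F,W)-t(F,W')|\le|E(F)|\,\delta_1(W,W'),\qquad
\delta_1(W,W^f)\le\int|f-1|\le\sqrt{2\,\KL(f)},
\end{equation}
and a maximal coupling and Pinsker's inequality give the second. In particular,
$\delta_1(W_G,W_{G-R})\le2|R|/n$. Comparing sampling with and without replacement
shows that, if $F$ has $k$ nodes,
\begin{equation}\label{eq:birthday}
|t(F,W_G)-\tinj(F,G)|\le\tbinom k2/n.
\end{equation}

\subsubsection*{Fluctuations of subgraph densities}

Fix a family $\cF$ of $q$ graphs, each with at most $k$ nodes. We write
$\theta(p)$, $\theta(W)$ and $\tilde\theta(G)$ for the vectors with coordinates
$z_p(F)$, $t(F,W)$ and $\tinj(F,G)$, $F\in\cF$. Let $F\circ_{ij}F'$ be obtained
from the disjoint union of $F$ and $F'$ by identifying node $i$ of $F$ with node
$j$ of $F'$. For $n\ge2k$ and $p\in\cD_n$, define the $q\times q$ matrix
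\[
\Sigma(p)_{FF'}=\sum_{i,j}\bigl\{z_p(F\circ_{ij}F')-z_p(F)z_p(F')\bigr\},
\]
and put $\Sigma(W)=\Sigma(p_W)$. Let $t_j(F,W;x)$ be the integral defining
$t(F,W)$ with $x_j$ held fixed at $x$, and set
\[
g_{F,W}(x)=\sum_j\bigl\{t_j(F,W;x)-t(F,W)\bigr\},\qquad g_W=(g_{F,W})_{F\in\cF}.
\]
Then $|g_{F,W}|\le k$, $\int g_W=0$ and $\int g_Wg_W^\top=\Sigma(W)$. The next
lemma is well known for graphons \citep[see, e.g.,][]{bcl11}.

\begin{lemma}\label{lem:clt}
If $H$ has distribution $p\in\cD_n$ and $2k\le m\le n$, then $\tilde\theta(H[m])$
has mean $\theta(p)$ and covariance $\Sigma(p)/m+O(m^{-2})$, uniformly in $p$. If
$G_n\in\cL_n$ has distribution $p_W$ for a fixed $W$, then
$\sqrt n\{\tilde\theta(G_n)-\theta(W)\}$ converges in distribution to
$N(0,\Sigma(W))$.
\end{lemma}

\begin{proof}
The mean is given by exchangeability. The covariance is an average over
independent uniform injections of $F$ and $F'$ into $[m]$. Disjoint images
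contribute zero, by dissociation. For each $i,j$, the injections identify $i$
with $j$ and nothing else with probability $1/m+O(m^{-2})$. The remaining cases
have probability $O(m^{-2})$.

For the second claim, $n^{-1}\sum_ig_W(U_i)$ is the orthogonal projection of
$\tilde\theta(G_n)-\theta(W)$ on sums of functions of the individual $U_i$. Its
covariance is $\Sigma(W)/n$, so the remainder has covariance $O(n^{-2})$, and the
classical central limit theorem applies.
\end{proof}

\section{Relative entropy and latent positions}\label{sec:entropy}

We repeatedly use the variational inequality
\begin{equation}\label{eq:dv}
\E_P\phi\le\KL(P\,\|\,Q)+\log\E_Qe^\phi,
\end{equation}
valid for every $P$-integrable $\phi$ with values in $[-\infty,\infty)$. We also
need the following standard facts.

\begin{lemma}\label{lem:info}
\begin{enumerate}
\item[(a)] Let $Z_1,\dots,Z_n$ be exchangeable, let $\nu$ be a probability
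measure, and suppose that $d_j=\KL(\Law(Z_{[j]})\,\|\,\nu^j)$ is finite for
$j=n$. Put $h_j=\E\,\KL(\Law(Z_{j+1}\mid Z_{[j]})\,\|\,\nu)$. Then
$d_m=\sum_{j<m}h_j$ and
\[
h_{j+1}-h_j=I(Z_{j+1};Z_{j+2}\mid Z_{[j]}),\qquad h_j\le\frac{d_n}{n-j},\qquad
I(Z_{[r]};Z_{r+1},\dots,Z_{r+b})\le\frac{r\,d_n}{n-r-b+1}.
\]
\item[(b)] Let $Q$ be a product measure and $S$ a random set of coordinates that
contains each coordinate with probability at most $\kappa$. Then the marginals on
$S$ satisfy $\E\,\KL(P_S\,\|\,Q_S)\le\kappa\,\KL(P\,\|\,Q)$.
\item[(c)] Let $L\ge0$, and let $\psi$ be bounded with
$Q(|\psi|\ge u)\le4e^{L-nu^2/2}$ for all $u>0$. Then
$|\E_P\psi-\E_Q\psi|\le C\sqrt{(1+L)\,\KL(P\,\|\,Q)/n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The two identities follow from the chain rule and exchangeability. Thus the
$h_j$ are nonnegative and nondecreasing, and $(n-j)h_j\le d_n$. The last mutual
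information equals $d_{r+b}-d_b-d_r\le r\,h_{r+b-1}$.

(b) This is Shearer's inequality. Expand both relative entropies by the chain
rule in a fixed order. By convexity, the term of a coordinate in
$\KL(P_S\,\|\,Q_S)$ is at most its term in $\KL(P\,\|\,Q)$.

(c) Since $\min(1,x)\le x^{1/(4+4L)}$, the tail probability is at most
$2e^{-cnu^2/(1+L)}$. Therefore
$\log\E_Qe^{\lambda(\psi-\E_Q\psi)}\le C\lambda^2(1+L)/n$ for all real $\lambda$
\citep[Proposition 2.5.2 and Lemma 2.6.8]{vershynin18}. Apply \eqref{eq:dv} to
$\lambda(\psi-\E_Q\psi)$ and optimize over $\lambda$.
\end{proof}

For the rest of this section, fix $n\ge8$, a graph $G\in\cL_n$, and a graphon $W$
on $[0,1]$ with deficit $L\le n$. Let $X=(X_v)_{v\in[n]}$ have the conditional
distribution of the latent positions given that $W$ generates $G$. Its density is
the integrand of \eqref{eq:lik} divided by $p_W(G)$. Let $V_1,\dots,V_n$ be a
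uniformly random ordering of $[n]$, independent of $X$, and put
\[
Y_i=X_{V_i},\qquad Z_i=(V_i,Y_i),\qquad A_{ij}=G_{V_iV_j}.
\]
The sequences $Y$ and $Z$ are exchangeable. The pair $(Y,A)$ is distributed as the
latent positions $U$ and the graph $H$ generated by $W$, conditioned on
$H\in[G]$. By \eqref{eq:floor},
\begin{equation}\label{eq:budget}
\KL\bigl(\Law(Y,A)\,\|\,\Law(U,H)\bigr)=-\log p_W([G])\le2n.
\end{equation}
Let $\bar f$ be the density of $Y_1$. For any density $f$, define
$M_b(f)=\E\prod_{i\le b}f(Y_i)$. Apart from \eqref{eq:floor}, the next lemma is
the only way in which near-optimality of $W$ enters this section.

\begin{lemma}\label{lem:tilt}
For every density $f$, we have $M_n(f)=p_{W^f}(G)/p_W(G)\le e^L$. Moreover,
$\KL(\bar f)\le L/n$, and there is a probability vector $(\beta_b)$ on the
integers in $[n/4,3n/4]$ such that
\begin{equation}\label{eq:tilt}
\sum_b\beta_bM_b(f)\le2e^L\quad\text{for every density }f.
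\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:lik} and the definition of the deficit. By
Jensen's inequality, $n\,\KL(\bar f)\le\log M_n(\bar f)\le L$. Finally, expanding
the product and using exchangeability,
\[
\sum_{b=0}^n\binom nb2^{-n}M_b(f)=M_n\Bigl(\frac{1+f}2\Bigr)\le e^L.
\]
By Chebyshev's inequality, the binomial weights give mass at least
$1-4/n\ge1/2$ to $[n/4,3n/4]$. Take $(\beta_b)$ to be their normalized
restriction to this interval.
\end{proof}

We now reveal the latent positions of a few random nodes. Suppose that this moved
the distribution of the other positions to some $f$ far from uniform. Reweighting
by $f$ would then gain log-likelihood at each of the remaining nodes, at a cost of
no more than the information revealed. The following lemma makes this precise.

\begin{lemma}\label{lem:stable}
Let $0\le r\le n/8$, let $T$ be either $Y_{[r]}$ or $Z_{[r]}$, and let $f_T$ be
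the conditional density of $Y_{r+1}$ given $T$. Then
\begin{equation}\label{eq:stable}
\E\,\KL(f_T)\le
\begin{cases}
C(r+1+L)/n&\text{if }T=Y_{[r]},\\
C\{(r+1)\log n+L\}/n&\text{if }T=Z_{[r]}.
\end{cases}
\end{equation}
In both cases, for every measurable $\phi\colon[0,1]\to[0,1]$ and $u>0$,
\begin{equation}\label{eq:tail}
\PP\Bigl(\Bigl|\int\phi\,(f_T-1)\Bigr|\ge u\Bigr)\le4e^{L-nu^2/2}.
\end{equation}
\end{lemma}

\begin{proof}
Given $T$, every $Y_i$ with $i>r$ has density $f_T$. Apply \eqref{eq:tilt} to
each realization of $f_T$ and average. This yields an integer $b\in[n/4,3n/4]$
with $\E\,M_b(f_T)\le2e^L$. Put $Y'=(Y_{r+1},\dots,Y_{r+b})$. Now apply
\eqref{eq:dv} to the function $\sum_{i=r+1}^{r+b}\log f_T(Y_i)$, with $P$ the
joint law of $(T,Y')$ and $Q$ the product of its two marginals. We get
\[
b\,\E\,\KL(f_T)\le I(T;Y')+\log\E\,M_b(f_T)\le I(T;Y')+L+\log2.
\]
Since $r+b\le7n/8$, Lemma~\ref{lem:info}(a) and \eqref{eq:budget} give
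$I(Y_{[r]};Y')\le16r$. Since $V_{[r]}$ takes at most $n^r$ values,
$I(Z_{[r]};Y')\le16r+r\log n$. This proves \eqref{eq:stable}.

Next let $\phi_0=\phi-\int\phi$ and $\psi=\int\phi\,(f_T-1)$, so that
$\psi=\E[\phi_0(Y_i)\mid T]$ for $i>r$. Let $f$ be the density proportional to
$e^{4u\phi_0}$, and choose $b\in[n/4,3n/4]$ with $M_b(f)\le2e^L$. By Jensen's
inequality and Hoeffding's lemma,
\[
\E\,e^{4ub\psi}\le\E\prod_{i=r+1}^{r+b}e^{4u\phi_0(Y_i)}
=M_b(f)\Bigl(\int e^{4u\phi_0}\Bigr)^b\le2e^{L+2bu^2}.
\]
Hence $\PP(\psi\ge u)\le2e^{L-2bu^2}\le2e^{L-nu^2/2}$. Replacing $\phi$ by
$1-\phi$ bounds the other tail.
\end{proof}

On the other hand, revealing a few nodes is enough to align $W$ with $G$.

\begin{lemma}\label{lem:align}
For every integer $1\le s\le n/8$ there is an integer $0\le r<s$ such that, with
$T=Z_{[r]}$ and $R=\{V_1,\dots,V_r\}$,
\[
\E\,\delta_1(W^{f_T},W_{G-R})\le\frac{5\log n}s.
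\]
\end{lemma}

\begin{proof}
Let $\nu$ be the uniform distribution on $[n]\times[0,1]$. For $z=(v,y)$ and
$z'=(v',y')$, put $\omega(z,z')=1-|W(y,y')-G_{vv'}|$. On the set where
$v_1,\dots,v_n$ are distinct, the density of $Z$ with respect to $\nu^n$ is
\[
\frac{n^n}{n!\,p_W(G)}\prod_{i<j}\omega(z_i,z_j),
\]
and it vanishes elsewhere. In the notation of Lemma~\ref{lem:info}(a), it follows
from \eqref{eq:floor} that
\[
d_n+\binom n2\E[-\log\omega(Z_1,Z_2)]=\log\frac{n^n}{n!\,p_W(G)}
\le n+n\log n+L\le3n\log n.
\]
Both terms on the left are nonnegative. Therefore $h_s\le4\log n$ and
$\E[-\log\omega(Z_1,Z_2)]\le(\log n)/s$. The increments $h_{r+1}-h_r$ for $r<s$
sum to at most $h_s$, so for one such $r$ we have
$I(Z_{r+1};Z_{r+2}\mid T)\le4(\log n)/s$.

Let $\gamma_T$ be the conditional law of $Z_{r+1}$ given $T$. Its second marginal
has density $f_T$. Its first marginal is uniform on $[n]\setminus R$, because the
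ordering is independent of $X$. So $\gamma_T$ couples the probability spaces of
$W_{G-R}$ and $W^{f_T}$, and
\begin{align*}
\delta_1(W^{f_T},W_{G-R})
&\le1-\iint\omega\,d\gamma_T\,d\gamma_T
\le-\log\iint\omega\,d\gamma_T\,d\gamma_T\\
&\le\KL\bigl(\Law(Z_{r+1},Z_{r+2}\mid T)\,\|\,\gamma_T\otimes\gamma_T\bigr)
+\E[-\log\omega(Z_{r+1},Z_{r+2})\mid T].
\end{align*}
The last step is \eqref{eq:dv} with $\phi=\log\omega$. Taking expectations
completes the proof.
\end{proof}

\section{deFinetti and Wilks theorems for the graphon likelihood}\label{sec:main}

\subsection{A finite deFinetti theorem for the MLE}

The finite deFinetti theorem of \citet{lrs19} approximates the marginals of
$p_{[G]}$ on $m=o(\sqrt n)$ nodes by those of the empirical graphon. Part (i)
below shows that every MLE gives an approximation over the same range. Parts (ii)
and (iii) give finer information. No assumption is made on $G$.

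\begin{theorem}[{\bf deFinetti theorem for likelihood maximizers}]\label{thm:main}
Let $n\ge2$ and $G\in\cL_n$, and let $W$ be a graphon with deficit $L\le n$.
\begin{enumerate}
\item[(i)] For $2\le m\le n$,
\[
\KL\bigl(p^m_{[G]}\,\|\,p^m_W\bigr)\le\frac{Cm(m+L)}n.
\]
\item[(ii)] The edit distance from $W$ to $G$ satisfies
\begin{equation}\label{eq:main.edit}
\delta_1(W,W_G)\le C\Bigl(\frac{\log^2n}n\Bigr)^{1/3}+C\Bigl(\frac Ln\Bigr)^{1/2}.
\end{equation}
More precisely, for every integer $1\le s\le n/8$ there are a density $f$ and a
set $R$ of fewer than $s$ nodes such that
\begin{equation}\label{eq:main.two}
\KL(f)\le\frac{C(s\log n+L)}n,\qquad\delta_1(W^f,W_{G-R})\le\frac{C\log n}s.
\end{equation}
\item[(iii)] If $L\le n^{2/3}$, there is a density $\bar f$ with
$\KL(\bar f)\le L/n$ such that, for every $F$ with at most $n$ nodes,
\begin{equation}\label{eq:main.exp}
\Bigl|\tinj(F,G)-t(F,W)-\int g_{F,W}\,\bar f\Bigr|
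\le C_F\sqrt{1+L}\,\Bigl(\frac{\log n}n\Bigr)^{2/3}.
\end{equation}
In particular, every graphon MLE $\widehat W$ satisfies
\begin{equation}\label{eq:main.mle}
|t(F,\widehat W)-\tinj(F,G)|\le C_F\Bigl(\frac{\log n}n\Bigr)^{2/3}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By enlarging the constants we may assume that $n$ is large; for (i), note that
the left side is at most $2n$ by \eqref{eq:floor}. We use the notation of
Section~\ref{sec:entropy}.

(i) The law of $A[m]$ is $p^m_{[G]}$. Let $B_Y$ be the product of the Bernoulli
distributions with means $W(Y_i,Y_j)$, $i<j\le n$, and let $B_Y^m$ be its marginal
on the pairs in $[m]$. By data processing and the chain rule,
\[
\KL\bigl(p^m_{[G]}\,\|\,p^m_W\bigr)\le\sum_{r<m}\E\,\KL(f_{Y_{[r]}})
+\E\,\KL\bigl(\Law(A[m]\mid Y_{[m]})\,\|\,B_Y^m\bigr).
\]
We may assume that $m\le n/8$, since otherwise the bound $2n$ suffices. By
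\eqref{eq:stable}, the sum is at most $Cm(m+L)/n$. By convexity, the last term can
only increase if we condition on all of $Y$. By exchangeability, we may then
replace $[m]$ by a uniformly random $m$-subset of $[n]$. Such a set contains a
given pair with probability at most $m^2/n^2$. So Lemma~\ref{lem:info}(b) and
\eqref{eq:budget} bound the last term by
\[
\frac{m^2}{n^2}\,\E\,\KL\bigl(\Law(A\mid Y)\,\|\,B_Y\bigr)\le\frac{2m^2}n.
\]

(ii) Take $T$ and $R$ from Lemma~\ref{lem:align}. By that lemma and
\eqref{eq:stable}, both inequalities in \eqref{eq:main.two} hold in expectation
for $f=f_T$. By Markov's inequality, they hold simultaneously for some value of
$T$ after tripling the constants. The triangle inequality and \eqref{eq:edit} then
give
\[
\delta_1(W,W_G)\le\sqrt{2\,\KL(f)}+\frac{C\log n}s+\frac{2s}n.
\]
Choosing $s=\lceil(n\log n)^{1/3}\rceil$ yields \eqref{eq:main.edit}.

(iii) Let $\bar f$ be the density of $Y_1$, so that $\KL(\bar f)\le L/n$ by
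Lemma~\ref{lem:tilt}. Put $\epsilon=(\log n/n)^{2/3}$, and take $T$ and $R$ from
Lemma~\ref{lem:align} with $s=\lceil(\log n)/\epsilon\rceil$. Since $R$ is a
uniformly random set of its size, $\E\,\tinj(F,G-R)=\tinj(F,G)$. Together with
\eqref{eq:edit} and \eqref{eq:birthday}, this gives
\begin{equation}\label{eq:first}
\bigl|\E\,t(F,W^{f_T})-\tinj(F,G)\bigr|\le C_F\,\epsilon.
\end{equation}
Since $L\le n^{2/3}$, we also have from \eqref{eq:stable} that
\begin{equation}\label{eq:small}
\E\,\KL(f_T)\le Cn^{-1/3}(\log n)^{4/3}=Cn\epsilon^2.
\end{equation}

It remains to remove the reweighting. Let $F$ have node set $[k]$, and write
$\Phi(x)=\prod_{il\in E(F)}W(x_i,x_l)$. For $j\in[k]$ and $y=(x_i)_{i\ne j}$, put
\[
\psi_j(T,y)=\int\Phi(x)\,\{f_T(x_j)-1\}\,dx_j.
\]
We compare two laws for $(T,y)$, both with the given marginal for $T$. Under $Q$,
the vector $y$ is uniform and independent of $T$. Under $P_j$, its coordinates are
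conditionally independent given $T$, with density $f_T$ for $i<j$ and uniform for
$i>j$. The identity
$\prod_if(x_i)-1=\sum_j\{f(x_j)-1\}\prod_{i<j}f(x_i)$ and the fact that
$\E f_T=\bar f$ give, respectively,
\[
\sum_j\E_{P_j}\psi_j=\E\,t(F,W^{f_T})-t(F,W),\qquad
\sum_j\E_Q\psi_j=\int g_{F,W}\,\bar f.
\]
Applying \eqref{eq:tail} for each fixed $y$ shows that $\psi_j$ satisfies the
hypothesis of Lemma~\ref{lem:info}(c) under $Q$. Moreover,
$\KL(P_j\,\|\,Q)=(j-1)\,\E\,\KL(f_T)$. Hence, by \eqref{eq:small},
\[
|\E_{P_j}\psi_j-\E_Q\psi_j|\le C\sqrt{k(1+L)}\;\epsilon.
\]
Summing over $j$ and using \eqref{eq:first} proves \eqref{eq:main.exp}. If $L=0$,
then $\bar f=1$ and $\int g_{F,W}\,\bar f=0$, which gives \eqref{eq:main.mle}.
\end{proof}

\noindent{\bf Remarks.}
\begin{enumerate}
\item A maximizer of the likelihood over all infinitely extendable distributions
is a mixture of graphon MLEs. By convexity, it satisfies (i) with $L=0$, and its
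M\"obius parameters satisfy \eqref{eq:main.mle}.
\item The bounds \eqref{eq:main.two} remain informative for sparse graphs. Suppose
that $G$ has average degree $d$ with $d/\log^2n\to\infty$, and take $L=0$ and
$s=\lceil n/\sqrt d\rceil$. Then $\KL(f)\to0$, $|R|=o(n)$, and
$\delta_1(W^f,W_{G-R})$ is of smaller order than the edge density $d/n$.
\end{enumerate}

\begin{example}\label{ex:bip}
Let $n=k^2$ with $k\ge2$, and let $G$ be the complete bipartite graph with parts
of sizes $(n\pm k)/2$. \citet{bs94} showed that the balanced complete bipartite
graphon maximizes the probability of $K_{a,b}$ when $(a-b)^2\le a+b$ and
$ab\ge2$. It is therefore an MLE $\widehat W$ for $G$. Its degree function is
identically $1/2$, while that of $W_G$ takes the values $1/2\pm1/(2k)$. Thus
$\delta_1(\widehat W,W_G)\ge1/(2\sqrt n)$. So the exponent $1/3$ in
\eqref{eq:main.edit} cannot be raised above $1/2$, and \eqref{eq:main.mle} cannot
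be obtained by inserting a better bound on $\delta_1$ in \eqref{eq:edit}.
\end{example}

\subsubsection{Connection with inducibility}

The {\bf inducibility} $\mathrm{ind}(G)$ of $G\in\cL_n$ is the limit, as
$N\to\infty$, of the largest possible fraction of the $n$-subsets of an $N$-node
graph that induce a copy of $G$. Equivalently, $\mathrm{ind}(G)=\max_Wp_W([G])$.
The simplest construction is the balanced blow-up of $G$, whose graphon is $W_G$.
It need not be optimal, but Theorem~\ref{thm:main} says that every optimal
construction is a small perturbation of it. The same is true of every construction
that is optimal up to a factor $e^{o(n)}$.

\begin{corollary}\label{cor:ind}
Let $G\in\cL_n$ and $0\le L\le n$. Let $\Gamma_N\in\cL_N$ be graphs in which the
fraction of $n$-subsets inducing a copy of $G$ is at least
$e^{-L}\mathrm{ind}(G)-o(1)$ as $N\to\infty$. Then
$\limsup_N\delta_1(W_{\Gamma_N},W_G)$ is at most the right side of
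\eqref{eq:main.edit}.
\end{corollary}

\begin{proof}
Every subsequence has a further subsequence along which suitable representatives
of $W_{\Gamma_N}$ on $[0,1]$ converge in cut norm to a graphon $W$. This graphon
has deficit at most $L$. A coupling of $[0,1]$ and $[n]$ is given by functions
$c_v\colon[0,1]\to[0,1]$, $v\in[n]$, and its cost between a graphon $W'$ and $W_G$
is
\[
\sum_{u,v}\iint c_u(x)c_v(y)\bigl\{G_{uv}+(1-2G_{uv})W'(x,y)\bigr\}\,dx\,dy.
\]
This is continuous in $W'$ for the cut norm. Hence $\delta_1(\cdot,W_G)$ is upper
semicontinuous, and the claim follows from \eqref{eq:main.edit}.
\end{proof}

\subsection{From estimation to likelihood ratios}

The error in \eqref{eq:main.exp} is of smaller order than the sampling error
$n^{-1/2}$. This allows us to find the shape of the likelihood near its maximum.
For a model $\mathcal M_n$ and an observed graph $G$, the {\bf profile likelihood
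ratio statistic} for the densities of the graphs in $\cF$ is
\[
\Lambda_{\mathcal M_n}(\theta)=2\log\frac{\max\{p(G):p\in\mathcal M_n\}}
{\sup\{p(G):p\in\mathcal M_n,\ \theta(p)=\theta\}},
\]
with the value $+\infty$ if no $p$ satisfies the constraint.

\begin{lemma}\label{lem:quad}
Let $G_n\in\cL_n$ be any sequence that converges to a graphon $W_0$, and suppose
that $\Sigma=\Sigma(W_0)$ is nonsingular. Then, uniformly for $u$ in bounded
subsets of $\mathbb R^q$,
\begin{equation}\label{eq:quad}
\Lambda_{\cW_n}\bigl(\tilde\theta(G_n)+u/\sqrt n\bigr)=u^\top\Sigma^{-1}u+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $u=u_n$ be a bounded sequence, and put
$\theta_n=\tilde\theta(G_n)+u/\sqrt n$. By \eqref{eq:main.edit}, \eqref{eq:edit}
and \eqref{eq:birthday}, graphons $W_n$ with bounded deficits satisfy
$t(F,W_n)\to t(F,W_0)$ for all $F$. In particular, $\Sigma(W_n)\to\Sigma$.

For the upper bound, let $\widehat W$ be an MLE for $G_n$ and put
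$f_a=1+a^\top g_{\widehat W}/\sqrt n$. For $a$ in a bounded set and $n$ large,
$f_a$ is a density, and expanding the product of the weights gives
\[
\theta(\widehat W^{f_a})=\theta(\widehat W)+\Sigma(\widehat W)a/\sqrt n+O(1/n).
\]
By \eqref{eq:main.mle}, the continuous maps
$\Psi_n(a)=\sqrt n\{\theta(\widehat W^{f_a})-\tilde\theta(G_n)\}$ converge to
$a\mapsto\Sigma a$ uniformly on bounded sets. Apply Brouwer's theorem to
$a\mapsto a+\Sigma^{-1}\{u-\Psi_n(a)\}$ on the closed unit ball around
$\Sigma^{-1}u$. This gives $a=\Sigma^{-1}u+o(1)$ with
$\theta(\widehat W^{f_a})=\theta_n$. For $\widehat W$ we have $\bar f=1$, so
Lemma~\ref{lem:tilt} and Jensen's inequality yield
\[
L(\widehat W^{f_a})=-\log M_n(f_a)\le-n\int\log f_a
=\tfrac12u^\top\Sigma^{-1}u+o(1).
\]

For the lower bound, it is now enough to consider graphons $W_n$ with
$\theta(W_n)=\theta_n$ and bounded deficits. By \eqref{eq:main.exp},
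$\sqrt n\int g_{W_n}\bar f=-u+o(1)$. Put $a=\Sigma^{-1}u$ and apply \eqref{eq:dv}
with $\phi=-a^\top g_{W_n}/\sqrt n$. Then
\[
L(W_n)\ge n\,\KL(\bar f)\ge n\int\phi\,\bar f-n\log\int e^\phi
=a^\top u-\tfrac12a^\top\Sigma a+o(1)=\tfrac12u^\top\Sigma^{-1}u+o(1).\qedhere
\]
\end{proof}

\begin{theorem}[{\bf Wilks' theorem for the model of all graphons}]\label{thm:wilks}
Let $W_0$ be any graphon, and let $G_n$ be the subgraph induced on $[n]$ by the
infinite random graph that it generates. Let $\widehat W_n$ be any graphon MLE for
$G_n$. Then $\delta_\square(\widehat W_n,W_0)\to0$ almost surely, and
\[
\sqrt n\,\{\theta(\widehat W_n)-\theta(W_0)\}\xrightarrow{\ d\ }N(0,\Sigma(W_0)).
\]
If $\Sigma(W_0)$ is nonsingular, then
$\Lambda_{\cW_n}(\theta(W_0))\xrightarrow{\ d\ }\chi^2_q$.
\end{theorem}

\begin{proof}
Almost surely $G_n$ converges to $W_0$, so the first claim follows from
\eqref{eq:main.edit}. The second follows from \eqref{eq:main.mle} and
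Lemma~\ref{lem:clt}. For the third, \eqref{eq:quad} holds almost surely, and
$u_n=\sqrt n\{\theta(W_0)-\tilde\theta(G_n)\}$ is asymptotically
$N(0,\Sigma(W_0))$ and hence tight. Thus
$\Lambda_{\cW_n}(\theta(W_0))-u_n^\top\Sigma(W_0)^{-1}u_n$ tends to zero in
probability.
\end{proof}

\noindent{\bf Remarks.}
\begin{enumerate}
\item By \eqref{eq:main.edit}, $\iint\widehat W_n(1-\widehat W_n)\to0$. So the MLE
estimates the subgraph probabilities of the network, but not the probabilities
$W_0(U_i,U_j)$ of the individual edges. In the same way, the empirical
distribution of a sample does not estimate a density.
\item Wilks' theorem fails in $\cE_n$ and in the convex hull of $\cW_n$. Let $q=1$
and $0<\theta(W_0)<1$. Mix the MLE, which in $\cE_n$ is $p_{[G_n]}$, with the
point mass at the empty or the complete graph. A weight of order $n^{-1/2}$ is
enough to move $\theta$ to $\theta(W_0)$, so the statistic tends to zero in
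probability. The next section shows that dissociation on the observed nodes is
enough to prevent this.
\end{enumerate}

\section{Maximum likelihood on the dissociated manifold}\label{sec:diss}

A distribution in $\cD_n$ need not have latent positions, so there is nothing to
reweight. We use instead the fact that, in a typical network, a small subgraph
identifies its own nodes. Asymmetry conditions of this kind are also the basis of
the work of \citet{yuster19} and \citet{fhl} on the inducibility of random graphs.

\begin{definition}
A set $S$ of nodes is {\bf rigid} in $G$ if the inclusion is the only isomorphism
from $G[S]$ onto an induced subgraph of $G$. A sequence $G_n\in\cL_n$ is
{\bf locally rigid} if, for all large $n$, there is an integer $1\le s\le n^{1/5}$
such that at most a fraction $n^{-2}$ of the $s$-subsets of $[n]$ are not rigid in
$G_n$.
\end{definition}

The condition in the next lemma holds, for example, for every graphon bounded away
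from $0$ and $1$. It also holds for every block model in which each block has some
connection probability other than $0$ and $1$.

\begin{lemma}\label{lem:rigid}
Suppose that, for some $\eta>0$,
\begin{equation}\label{eq:noise}
\int W_0(x,y)\{1-W_0(x,y)\}\,dy\ge\eta\quad\text{for almost every }x.
\end{equation}
Then the sequence $G_n$ generated by $W_0$ is almost surely locally rigid.
\end{lemma}

\begin{proof}
Let $s=\lceil K\log n\rceil$, with $K$ large in terms of $\eta$. By
exchangeability, Markov's inequality and the Borel--Cantelli lemma, it suffices to
show that $[s]$ fails to be rigid with probability at most $n^{-4}$ for large $n$.
Put $\sigma_{ij}=W_0(U_i,U_j)\{1-W_0(U_i,U_j)\}$. By Hoeffding's inequality,
outside an event of probability $n^{-5}$,
\[
\sum_{j\in[s]\setminus\{i\}}\sigma_{ij}\ge\eta s/2+1\quad\text{for all }i\in[s].
\]
Condition on latent positions with this property.

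Let $\tau\colon[s]\to[n]$ be an injection that moves exactly $k\ge1$ nodes. If $i$
is moved, then $\tau$ fixes the pair $\{i,j\}$ for at most one $j$. So the pairs
$e\subseteq[s]$ with $\tau(e)\ne e$ have total weight $\sum\sigma_e\ge k\eta s/4$.
Each set $\{e,\tau(e)\}$ meets at most two of the others. By three-coloring, there
is a family of such pairs $e$, of weight at least $k\eta s/12$, for which these
sets are disjoint. Within this family, the events that exactly one of $e$ and
$\tau(e)$ is an edge are independent and have probabilities at least $\sigma_e$.
Hence $\tau$ is an isomorphism onto an induced subgraph with probability at most
$e^{-k\eta s/12}$. There are at most $n^{2k}$ such maps, and
$\sum_{k\ge1}n^{2k}e^{-k\eta s/12}\le n^{-5}$ if $K$ is large.
\end{proof}

The main step is a bound on the likelihood of every dissociated distribution.

\begin{lemma}\label{lem:upper}
Let $G_n$ be locally rigid. For $p\in\cD_n$, put
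$u_p=\sqrt n\{\theta(p)-\tilde\theta(G_n)\}$. Then, uniformly for $p\in\cD_n$ and
for $a$ in bounded subsets of $\mathbb R^q$,
\begin{equation}\label{eq:upper}
\log\{n^np(G_n)\}\le\tfrac12a^\top\Sigma(p)a-a^\top u_p+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Write $G=G_n$, let $H$ have distribution $p$, and assume that $p(G)>0$. Let $m$ be
the power of two with $4n^{1/5}\le m<8n^{1/5}$. A union of rigid sets is rigid.
Hence, for $b\ge m/4$, a uniformly random $b$-subset of $[n]$ fails to be rigid
with probability at most $b/n^2$.

For $S\subseteq[n]$, put $w(S)=n^{|S|}\,\PP(H[S]=G[S])$, and let $\alpha_b$ be the
average of $\log w(S)$ over all $b$-subsets. By dissociation,
$w(S\cup S')\le w(S)w(S')$ for disjoint sets. Thus
\begin{equation}\label{eq:subadd}
\alpha_{b+b'}\le\alpha_b+\alpha_{b'},\qquad\alpha_b\le b\log n,\qquad
\alpha_n=\log\{n^np(G)\}.
\end{equation}
Given a set $J$ of nodes and a map $\xi$ into $[n]$ that is injective on $J$, say
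that $H$ \emph{follows $\xi$ on $J$} if $H_{ij}=G_{\xi_i\xi_j}$ for all
$i,j\in J$. By exchangeability, this event has probability $n^{-|J|}w(\xi(J))$. If
$\xi(J)$ is rigid, the event excludes that $H$ follows any other injection on $J$.

\medskip
\emph{Step 1: a rough bound.} Let $m\le b<2m$. By the last observation, the
average of $w(S)\,1(S\text{ rigid})$ over all $b$-subsets is at most
$n^b(n-b)!/n!=1+o(1)$. Use $\log w\le w-1$ on rigid sets and $\log w\le b\log n$ on
the others. This gives $\alpha_b\le o(1)$. Write $n=Nm+b$ with $m\le b<2m$. Then,
by \eqref{eq:subadd},
\begin{equation}\label{eq:blocks}
\alpha_n\le N\alpha_m+o(1).
\end{equation}

\emph{Step 2: disjoint events.} We need $\alpha_m$ up to an error $o(m/n)$, and
for this we must also use maps that are not injective. Identify $[m]$ with the
binary strings of length $\log_2m$. A \emph{half} is a subset obtained by fixing
one digit, and a \emph{quarter} is one obtained by fixing two. Let $\Xi_0$ be the
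set of maps $\xi\colon[m]\to[n]$ that take at least $m-1$ values. For
$\xi\in\Xi_0$, define an event $E_\xi$ as follows.
\begin{itemize}
\item If $\xi$ is injective, $E_\xi$ is the event that $H$ follows $\xi$ on $[m]$.
\item Otherwise $\xi_i=\xi_j$ for exactly one pair $i\ne j$. The first digit in
which $i$ and $j$ differ splits $[m]$ into two halves, and $E_\xi$ is the event
that $H$ follows $\xi$ on each of them.
\end{itemize}
The average of $\log\{n^m\PP(E_\xi)\}$ over the injective maps is $\alpha_m$. By
dissociation, its average over the maps with a given coinciding pair is
$2\alpha_{m/2}\ge\alpha_m$. So its average over $\Xi_0$ is at least $\alpha_m$.

Let $\Xi$ consist of those $\xi\in\Xi_0$ for which $\xi(J)$ is rigid for every
quarter $J$ on which $\xi$ is injective. A union bound gives
$|\Xi|/n^m=1-O(m^4/n^2)$. We claim that the events $E_\xi$, $\xi\in\Xi$, are
disjoint. Suppose that $E_\xi$ and $E_{\xi'}$ both occur, and let $i\in[m]$. There
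is a half containing $i$ on which $H$ follows $\xi$, and another, possibly the
same, on which it follows $\xi'$. Their intersection contains a quarter $J\ni i$.
Since $\xi(J)$ is rigid, $\xi_i=\xi'_i$. Hence $\xi=\xi'$.

\medskip
\emph{Step 3: a sharp bound.} Define
\[
\phi(H)=\frac m{\sqrt n}\,a^\top\{\theta(p)-\tilde\theta(H[m])\},
\]
so that $\|\phi\|_\infty=O(m/\sqrt n)$. By our choice of $m$, both $m^3/n^{3/2}$
and $m^5(\log n)/n^2$ are $o(m/n)$. A Taylor expansion and Lemma~\ref{lem:clt} give
\begin{equation}\label{eq:mgf}
\E\,e^{\phi(H)}=1+\frac m{2n}\,a^\top\Sigma(p)a+o(m/n).
\end{equation}
Let $\phi_\xi$ be the minimum of $\phi$ on $E_\xi$. By Step 2 and the inequality
$e^x\ge1+x$,
\[
\E\,e^{\phi(H)}\ge\sum_{\xi\in\Xi}\PP(E_\xi)e^{\phi_\xi}
\ge n^{-m}\sum_{\xi\in\Xi}\Bigl[1+\phi_\xi+\log\{n^m\PP(E_\xi)\}\Bigr].
\]
For every $\xi\in\Xi_0$ the bracket is at most $2m\log n$. Extending the sum to
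$\Xi_0$ therefore increases the right side by at most $O(m^5(\log n)/n^2)$. We
evaluate the three terms of the extended sum.
\begin{itemize}
\item The first contributes $\kappa=|\Xi_0|/n^m=1-O(m^4/n^2)$.
\item The average of $\phi_\xi$ over the injective maps is $(m/n)\,a^\top u_p$,
and the other maps form a fraction $O(m^2/n)$. So the second contributes
$(m/n)\,a^\top u_p+O(m^3/n^{3/2})$.
\item By Step 2 and \eqref{eq:subadd}, the third contributes at least
$\kappa\alpha_m\ge\alpha_m-(1-\kappa)m\log n$.
\end{itemize}
All the errors are $o(m/n)$. Comparing with \eqref{eq:mgf}, we obtain
\[
\alpha_m\le\frac mn\Bigl\{\tfrac12a^\top\Sigma(p)a-a^\top u_p+o(1)\Bigr\}.
\]
Apply this with $an/(Nm)$ in place of $a$, and substitute in \eqref{eq:blocks}.
Since $Nm/n\to1$ and $\Sigma(p)$ is bounded, \eqref{eq:upper} follows.
\end{proof}

\begin{theorem}[{\bf Likelihood inference in the dissociated model}]\label{thm:diss}
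Let $G_n$ be locally rigid, and let $\hat p_n$ be any maximizer of $p(G_n)$ over
$\cD_n$. Then
\[
\hat p_n(G_n)=\frac{1+o(1)}{n^n}\qquad\text{and}\qquad
z_{\hat p_n}(F)=\tinj(F,G_n)+o(n^{-1/2})\quad\text{for every }F.
\]
If, in addition, $G_n$ converges to a graphon $W_0$ with $\Sigma(W_0)$
nonsingular, then \eqref{eq:quad} holds with $\cD_n$ in place of $\cW_n$.

In particular, let $G_n$ be generated by a graphon $W_0$ that satisfies
\eqref{eq:noise}. Then
$\sqrt n\{\theta(\hat p_n)-\theta(W_0)\}\xrightarrow{\ d\ }N(0,\Sigma(W_0))$ and,
if $\Sigma(W_0)$ is nonsingular,
$\Lambda_{\cD_n}(\theta(W_0))\xrightarrow{\ d\ }\chi^2_q$.
\end{theorem}

\begin{proof}
By \eqref{eq:floor}, and by \eqref{eq:upper} with $a=0$, the maximum of the
likelihood is $(1+o(1))n^{-n}$ over both $\cW_n$ and $\cD_n$.

Next, let $p_n\in\cD_n$ satisfy $n^np_n(G_n)\ge e^{-K}$ for a fixed $K\ge0$. Apply
\eqref{eq:upper} to the family $\{F\}$, with $a=\pm\epsilon$ for a fixed
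$\epsilon>0$. This gives
\begin{equation}\label{eq:root}
\limsup_n\sqrt n\,|z_{p_n}(F)-\tinj(F,G_n)|\le C_F\,\epsilon+K/\epsilon.
\end{equation}
For $\hat p_n$ we may take $K=0$ and then let $\epsilon\to0$.

Now suppose that $G_n$ converges to $W_0$ with $\Sigma=\Sigma(W_0)$ nonsingular,
and let $u$ be bounded. Since $\cW_n\subseteq\cD_n$ and the two maxima are
asymptotically equal, $\Lambda_{\cD_n}\le\Lambda_{\cW_n}+o(1)$. With
Lemma~\ref{lem:quad}, this is the upper bound in \eqref{eq:quad}. For the lower
bound it is then enough to consider $p_n\in\cD_n$ with $u_{p_n}=u$ and
$n^np_n(G_n)$ bounded away from zero. By \eqref{eq:root},
$\Sigma(p_n)\to\Sigma$. Taking $a=\Sigma^{-1}u$ in \eqref{eq:upper} gives
$\log\{n^np_n(G_n)\}\le-\frac12u^\top\Sigma^{-1}u+o(1)$, as required.

The statements about random $G_n$ follow from Lemmas~\ref{lem:rigid}
and~\ref{lem:clt}, as in the proof of Theorem~\ref{thm:wilks}.
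\end{proof}

\noindent{\bf Remark.} For large $n$, a graph in a locally rigid sequence has no
nontrivial automorphism, because each of its nodes lies in a rigid set. Hence
$\mathrm{ind}(G_n)=(1+o(1))\,n!/n^n$. For uniformly random graphs this is known,
in sharper forms, from \citet{yuster19} and \citet{fhl}. Theorem~\ref{thm:diss}
shows that the asymptotic upper bound needs only dissociation on $n$ nodes. It
also gives $\KL(p_{[G_n]}\,\|\,p_{\widehat W})\sim n$ for every graphon MLE, so
Theorem~\ref{thm:main}(i) has the right order at $m=n$.

\section{Conclusions}

For sequences, exchangeability and dissociation together mean that the variables
are independent and identically distributed, and the MLE is exactly the empirical
distribution. For graphs, both statements fail at a finite size: the dissociated
model is larger than the graphon model, and the MLE need not be the empirical
graphon in either of them. We have shown that these differences do not affect
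first-order inference on subgraph densities. This holds for every true graphon in
the model $\cW_n$, and under condition \eqref{eq:noise} in the model $\cD_n$. An
MLE may still be non-unique or non-extendable, as in the computations of
\citet{lrs19}, but all MLEs agree to within a vanishing fraction of $n^{-1/2}$.

Several questions remain open. We do not know whether the dissociated MLE is
consistent without local rigidity. The best exponent in \eqref{eq:main.edit} lies
between $1/3$ and $1/2$, by Example~\ref{ex:bip}. Finally, our results do not give
the limit of the likelihood ratio when $\Sigma(W_0)$ is singular, as it is for
Erd\H{o}s--R\'enyi graphs, or when the edge density tends to zero.

\end{document}
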